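# The Exact Trade-off between Proportionality and Safe Free-Riding for Efficient Committee Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RAT-degree of a voting rule is the number of other ballots a voter must see before she has a lie that can help her and cannot hurt her. Sinay and Gonen showed that relaxing the quota for a seat from $n/k$ to $dn/k$ voters allows a degree of about $dn/(k+2d)$ against free-riding. They asked whether this is optimal, and conjectured a ceiling of $n/2$ for reasonable rules other than Approval Voting.

We answer their question for *efficient* rules, meaning rules whose outcome admits no Pareto improvement even after the voters' utilities are permuted. For $n\ge k\ge256$, we determine the optimal degree exactly up to a critical quota, and within a factor $1-O(1/\sqrt k)$ beyond it. For $d=1$ and large $n/k$ it is $2\lceil n/k\rceil-1$. It then grows quadratically, like $d^2n/k$. As $k\to\infty$, it reaches $n/2$ at $d\approx\sqrt k/2$ and there jumps to $(1-o(1))n$. The upper bound uses only free-riding, while the matching rules are anonymous and resist every misreport. Quadratic growth, and degrees close to $n$ for $d\gg\sqrt k$, remain possible under $d$-Justified Representation. For concave Thiele rules and $n\ge 4k$, we prove the conjectured ceiling up to one ballot.

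## 1 Introduction

A proportional committee rule gives extra weight to voters who have few representatives. This tempts a voter to *free-ride*: she hides her approval of a candidate who will win anyway, in order to look less well served. Peters [8] proved that every proportional and weakly efficient rule sometimes rewards this, provided that the number of seats $k\ge3$ divides the number of voters $n$.

His manipulator knows all the other ballots. A cautious voter with partial information lies only if the lie is *safe*, that is, harmless however the unseen voters vote [2,3]. The *RAT-degree* of Hartman, Segal-Halevi and Tao [5] is the least number of observed ballots that can make a profitable lie safe.

Sinay and Gonen [12] introduced this measure to committee elections. They placed the degree of Proportional Approval Voting (PAV) against free-riding between $\lfloor n/(k+1)\rfloor$ and $\lceil n/k\rceil$. They also defined a rule, $d$-RPAV, which guarantees a seat to groups of $\lceil dn/k\rceil$ voters and has degree at least $\lfloor dn/(k+2d-1)\rfloor$. Their paper ends with three questions. Is $n/2$ a ceiling for every reasonable rule other than Approval Voting (AV)? What is the best degree compatible with a given quota? How do the sequential rules behave? Since then, Yoshimura [14] has proved a ceiling of $\lceil n/2\rceil$ in a different model, for anonymous, unanimous and monotone tops-only rules.

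We study these questions under one efficiency axiom, the grading principle of Suppes and Sen [11,13]. It forbids a committee if another one makes the *sorted* list of utilities at least as high everywhere and higher somewhere. This is stronger than Pareto optimality. It is satisfied by AV, PAV, $d$-RPAV and every other rule that maximizes a symmetric, strictly increasing function of the utilities.

### Our Contributions

**The exact frontier.** Let $q=\lceil dn/k\rceil$, and let $t^*$ be the least positive integer $t$ with
$$q\Big(t-1+\frac{k+1}{t}\Big)\le n-1 .$$
For $n\ge k\ge256$, the best degree of an efficient rule with quota $q$ is exactly $t^*q-1$. If no such $t$ exists, it is at least $(1-16/\sqrt k)(n-19)$ (Theorem 8). In particular, if $k\to\infty$ and $d/\sqrt k\to\rho>0$, then
$$\frac{\text{optimal degree}}{n}\longrightarrow\begin{cases}\dfrac{1-\sqrt{1-4\rho^2}}{2}&\text{if }\rho<1/2,\\[2mm] 1&\text{if }\rho>1/2.\end{cases}$$
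So $n/2$ is the point at which the trade-off ends. A slightly weaker quota allows an anonymous, efficient rule that is immune to voters who know almost every ballot.

**The gain survives Justified Representation.** Efficient rules with the representation guarantee of $d$-RPAV reach the optimal degree $(1+o(1))d^2n/k$ when $1\ll d\ll\sqrt k$. This is about $d$ times the degree of $d$-RPAV. They reach degree $(1-o(1))n$ when $d\gg\sqrt k$ (Corollary 11).

**Bounds for the classical rules.** A concave Thiele rule other than AV with quota $q$ has degree at most $q$, provided $n\ge q+2k-2$. For $n\ge4k$ its degree is therefore at most $\lfloor n/2\rfloor+1$ (Theorem 4). Sequential Phragmén, sequential Chamberlin–Courant and the Method of Equal Shares with its usual completions have degree below $2n/k$, when $k\ge5$ properly divides $n$ (Theorem 5).

**Technique.** A voter who already receives all her approved candidates has nothing to lose. Hence a rule of high degree must give a truthful voter her whole ballot whenever a lie would guarantee it. These obligations eventually conflict with efficiency, which gives the upper bound. For the lower bound, we describe the obligations by a matching condition and prove that an efficient committee meets them up to exactly the same threshold. We then show that the unseen voters can punish every other lie with an efficient outcome.

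Several ingredients have precedents. Making the outcome sensitive to a checksum of the reports is the "volatile priority" idea of [5]; see also [4,14]. Schulze [10] used assignments of voters to candidates to limit free-riding with ranked ballots. Our averaging over swaps follows the analysis of PAV in [1]. Peters and Skowron [9] found other conflicts between welfare maximization and proportionality.

### Organization

Section 2 contains the definitions. Section 3 gives the upper bounds, Section 4 the matching rule, and Section 5 the extension to Justified Representation. The main text sketches the arguments, and the appendices prove them in full.

## 2 Preliminaries

### 2.1 Problem Definition

We use the model of [12]. There are $n$ voters and a set $C$ of $m$ candidates. A *ballot* is a nonempty proper subset of $C$, and a *committee* is a set of $k<m$ candidates. A *rule* $\mathcal R$ maps each profile $P=(P_1,\dots,P_n)$ to one committee. It is *anonymous* if the order of the ballots is irrelevant. All our results hold for every $m>k$.

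The utility of voter $i$ is $u_i(W)=|P_i\cap W|$. A *list* is a multiset of ballots. We write $+$ and $-$ for adding to and removing from sets and lists.

### 2.2 Thiele Rules and Efficiency

Let $n_j(W)$ be the number of voters with $u_i(W)\ge j$.

**Definition (Efficiency).** A committee $W'$ *dominates* $W$ if $n_j(W')\ge n_j(W)$ for all $j$, with at least one strict inequality. A committee is *efficient* if no committee dominates it. A rule is efficient if all its outcomes are.

A *Thiele rule* with weights $w_1,\dots,w_k\ge0$ maximizes $\sum_jw_jn_j(W)$ and breaks ties by a fixed order on committees. It is efficient if all weights are positive. It is *concave* if $1=w_1\ge\dots\ge w_k$. AV has $w_j=1$, PAV has $w_j=1/j$, and $d$-RPAV has $w_j=d/(j+d-1)$.

A *strict scoring rule* maximizes $\sum_i\mathrm{sc}(u_i(W),|P_i|)$ for a function $\mathrm{sc}$ that is strictly increasing in its first argument; see [6].

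### 2.3 Definitions of Strategy-Proofness

Suppose a voter with true ballot $A$ knows the ballots of $f$ other voters and reports $B\ne A$. For a *completion*, meaning a choice of the remaining $n-1-f$ ballots, let $W_A$ and $W_B$ be the outcomes under the two reports.

**Definition (RAT-degree [5]).** The report $B$ is *safe* if $|W_B\cap A|\ge|W_A\cap A|$ for every completion. It is *profitable* if $|W_B\cap A|>|W_A\cap A|$ for some completion. We write $\deg(\mathcal R)$ for the least $f$ at which a safe and profitable report can exist, or $n$ if there is none.

**Definition (S-RASProof-DC degree [12]).** The number $\deg_{DC}(\mathcal R)$ is defined in the same way, with two changes. We require $B\subsetneq A$, and we compare $W_B\cap A$ with $W_A\cap A$ by inclusion.

Clearly $\deg\le\deg_{DC}$. We prove upper bounds for $\deg_{DC}$ and lower bounds for $\deg$, so every bound holds for both.

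Revealing one more ballot of a profitable completion preserves safety and profitability. To prove $\deg>f$, it thus suffices to consider voters who know exactly $f$ ballots.

### 2.4 Definitions of Proportionality

Throughout, $q$ is an integer with $n/(k+1)<q\le n$.

**Definition (Quota and Justified Representation).** A rule has *quota $q$* if it elects $c$ whenever at least $q$ voters cast $\{c\}$. A committee satisfies *JR at quota $q$* if, among any $q$ voters who approve a common candidate, one has positive utility. A rule satisfies it if all its outcomes do.

The second property implies the first. For $1\le d\le k$ and $q=\lceil dn/k\rceil$, they are the $\frac1d$-proportionality and the $d$-JR used in [12].

Let $\psi(t)=t-1+(k+1)/t$. As above, $t^*$ is the least positive integer $t$ with $q\psi(t)\le n-1$, and $t^*=\infty$ if there is none. The defining inequality is equivalent to
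$$t\,(n-1-tq)\ \ge\ q\,(k+1-t).\tag{1}$$

**Observation 1.** *If $t^*<\infty$, then $t^*\ge2$, $\ t^*(t^*-1)\le k$, $\ t^*q<n/2+q$, and $q\le n/(2\sqrt{k+1}-1)$. If $t^*=\infty$, then $n-1<2q\sqrt{k+1}$.*

Indeed, $q\psi(1)>n$. Minimality gives $\psi(t^*)<\psi(t^*-1)$, which means $t^*(t^*-1)<k+1$. This in turn gives $\psi(t^*)>2t^*-2$. The last two claims follow from $\psi(t)\ge2\sqrt{k+1}-1$ and $\psi(\lceil\sqrt{k+1}\,\rceil)<2\sqrt{k+1}$.

## 3 Upper Bounds on the S-RASProof-DC Degree

Our first lemma needs no efficiency. It says that a robust rule has to grant free rides without being asked.

**Lemma 2.** *Let $\mathcal R$ have quota $q$. Let $T$ be a set of $t$ candidates with $2\le t\le k$, let $a\in T$, and suppose $\deg_{DC}(\mathcal R)\ge tq$. If a profile contains $q$ ballots $T$, and $q$ ballots $\{c\}$ for each $c\in T-a$, then all of $T$ is elected.*

The seat of $a$ may serve only $q$ voters, each of whom already has $t-1$ representatives. Inequality (1) describes when the other voters can make better use of it.

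**Theorem 3.** *Let $k\ge3$ and $t^*<\infty$. Every efficient rule with quota $q$ has $\deg_{DC}\le t^*q-1$. So does every strict scoring rule with quota $q$.*

*Proof sketch.* Spread the other voters over $k+1-t^*$ further candidates, so that each of these is worth more than $a$. Lemma 2 makes the rule keep $a$ and discard one of them. See Appendix A. ∎

Thiele rules obey a much lower bound.

**Theorem 4.** *Let $\mathcal R$ be a concave Thiele rule with $w_k<1$. If $\mathcal R$ has quota $q$ and $n\ge q+2k-2$, then $\deg_{DC}(\mathcal R)\le q$. In particular, $\deg_{DC}(\mathcal R)\le\lfloor n/2\rfloor+1$ whenever $n\ge4k$.*

*Proof sketch.* Take the shortest ballot on which the rule differs from AV, and drop a candidate whom the known voters elect. This favors only the committees that contain the whole ballot. See Appendix A. ∎

Lemma 2 also applies to the sequential rules, which are defined in [7]. Concurrent bounds for two of them, in a different model, are reported in [12, Section 5].

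**Theorem 5.** *Let $k\ge5$, and let $n/k\ge2$ be an integer. Then $\deg_{DC}<2n/k$ for sequential Phragmén, for sequential Chamberlin–Courant, and for the Method of Equal Shares completed by AV or by sequential Phragmén.*

*Proof sketch.* Each rule violates the conclusion of Lemma 2 for $t=2$. See Appendix A. ∎

## 4 An Efficient Rule of Optimal Degree

To make a lie unsafe, we need a completion in which it costs the liar a seat while both outcomes are efficient. The next lemma supplies one, even when most ballots are known. Put
$$M(x)=\max\Big\{1,\Big\lfloor\frac{k}{2x+4}\Big\rfloor\Big\}.$$

**Lemma 6.** *Let $k\ge9$. One can anonymously assign to each profile at most one efficient committee, called its* challenger, *so that the following holds.*

*Let $1\le x\le k-1$, and let $S$ be a list of $f$ ballots, where*
$$\Big(1+\frac4{M(x)}\Big)f+19\le n.\tag{2}$$
*Let $A\ne B$ be ballots and $a\ne b$ candidates. Let $K\subseteq X\subseteq C\setminus\{a,b\}$, where $|X|\le x$ and $K$ is empty or has at least three members. Then there are a list $Q$ of $n-1-f$ ballots and a set $V$ with $X\subseteq V\subseteq C\setminus\{a,b\}$ such that:*

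1. *the challenger of $S+A+Q$ is $V+a$, and the challenger of $S+B+Q$ is $V+b$;*
2. *each ballot of $Q$ has at least $k/2$ members, and at least $\lfloor|K|/2\rfloor$ members in $K$.*

*Proof sketch.* A checksum of the ballots selects a level $j$. The challenger is the maximizer of $n_j$, if it is unique. By pigeonhole, there are two adjacent levels at which the known voters lose little when $X$ is imposed. The unseen voters make $V+a$ the unique maximizer at one of them and $V+b$ at the other. See Appendix B. ∎

**Theorem 7.** *Let $k\ge9$, and let $s$ be an integer with $1\le s<t^*$ and $2s<k$. Let $0\le f\le(s+1)q-2$ satisfy (2) with $x=s+1$. Then some anonymous efficient rule with quota $q$ has $\deg>f$.*

*Proof sketch.* A set is *forced* if each of its members can be given $q$ supporters of its own, none of whom approves anything outside the set. Since $s<t^*$, some efficient committee contains all forced sets of size at most $s$. The rule returns such a committee, and prefers the challenger when it qualifies. If a lie forces the liar's whole ballot, then so does the truth. Lemma 6 punishes every remaining lie that could be profitable. See Appendix B. ∎

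Let $\mathrm{Opt}$ be the largest value of $\deg_{DC}$ among efficient rules with quota $q$. Theorems 3 and 7 give our main result.

**Theorem 8.** *Let $n\ge k\ge256$.*

1. *If $t^*<\infty$, then $\mathrm{Opt}=t^*q-1$.*
2. *If $t^*=\infty$, then $\mathrm{Opt}\ge(1-16/\sqrt k)(n-19)$.*

*Part 1 also holds for every $k\ge9$ if $5t^*q+9\le n$. These statements remain true with $\deg$ in place of $\deg_{DC}$, and for anonymous rules.*

**Corollary 9.** *Let $n\ge k$ and $q=\lceil dn/k\rceil$.*

1. *If $d$ is a fixed integer and $k$ and $n/k$ are large enough, then $\mathrm{Opt}=(d+1)\lceil dn/k\rceil-1$.*
2. *If $d\to\infty$ and $d=o(\sqrt k)$, then $\mathrm{Opt}=(1+o(1))d^2n/k$.*
3. *If $k\to\infty$ and $d/\sqrt k\to\rho>0$, then $\mathrm{Opt}/n$ tends to $(1-\sqrt{1-4\rho^2})/2$ for $\rho<1/2$, and to $1$ for $\rho>1/2$.*

## 5 Keeping Justified Representation

A quota protects only groups that cast singleton ballots, whereas $d$-RPAV satisfies $d$-JR. The quadratic gain does not depend on this difference.

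**Theorem 10.** *Let $s\ge1$ be an integer such that $x=\lfloor sn/q\rfloor+4s+8$ is at most $k-1$. Let $0\le f\le(s+1)q-2$ satisfy (2) with this $x$. Then some anonymous efficient rule satisfying JR at quota $q$ has $\deg>f$.*

*Proof sketch.* JR can require a candidate whose supporters also approve many scattered others. We therefore protect every candidate who cannot be displaced by adding a limited number of ballots. PAV elects all protected candidates, and a lie protects the liar's whole ballot only if the truth does. Lemma 6 then applies as before. See Appendix C. ∎

**Corollary 11.** *Let $n\ge k\to\infty$. The best degree of an efficient $d$-JR rule is $(1+o(1))d^2n/k$ if $d\to\infty$ and $d=o(\sqrt k)$. It is $(1-o(1))n$ if $d/\sqrt k\to\infty$. Both statements hold for $\deg$ and for $\deg_{DC}$, and for anonymous rules.*

## 6 Conclusions and Future Work

For efficient rules, proportionality limits robustness because a robust rule must spend seats on voters who could have obtained them by free-riding. Inequality (1) measures this cost exactly.

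The conjecture of Sinay and Gonen holds, up to one ballot, for concave Thiele rules with $n\ge4k$. It holds up to one quota for all efficient rules with $k\ge3$ and $t^*<\infty$. For large $k$, it cannot be derived from anonymity, efficiency and $d$-JR once $d\gg\sqrt k$.

Our optimal rules establish what is possible and are not proposals for practice. They use a checksum, and we claim neither neutrality, monotonicity nor polynomial running time. We leave open whether a monotone rule can achieve quadratic growth, where the frontier lies under $d$-JR when $d=\Theta(\sqrt k)$, and what the exact optimum is when $t^*=\infty$.

## Appendix A. Proofs for Section 3

### Proof of Lemma 2

Fix the $tq$ voters named in the statement. Say that their ballots *secure* $T$ if $T$ is elected however the others vote. First let the $q$ voters with ballot $T$ cast $\{a\}$ instead. The quota then secures $T$.

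Now change these ballots back to $T$, one at a time. Suppose some change makes $T$ insecure. Let the voter concerned have true ballot $T$ and know the other $tq-1$ ballots. Reporting $\{a\}$ gives her all of $T$ in every completion, while the truth fails to do so in some completion. This drop is safe and profitable, contradicting $\deg_{DC}(\mathcal R)\ge tq$. ∎

### Proof of Theorem 3

Write $t=t^*$ and suppose $\deg_{DC}(\mathcal R)\ge tq$. Observation 1 and $k\ge3$ give $2\le t\le k+1-t$. Choose disjoint candidate sets $T$ and $O$ of sizes $t$ and $k+1-t$, and fix $a\in T$. Consider the following profile.

- For each $c\in T-a$, there are $q$ ballots $\{c\}$.
- There are $q$ ballots $T$.
- There is one ballot $O$.
- The remaining $n-1-tq$ voters go through $O$ cyclically, each approving the next $t$ candidates.

By (1), every member of $O$ is approved by at least $q$ voters of the last group.

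By Lemma 2, the outcome $W$ contains $T$. It therefore omits some $b\in O$. Let $U=T\cup O$, a set of $k+1$ candidates that contains every ballot. Each voter likes the committee $U-b$ at least as much as $W$.

Deleting $a$ from $U$ lowers exactly $q$ voters, all with ballots of size $t$, from utility $t$ to $t-1$. Deleting $b$ does the same to at least $q$ voters with ballots of size $t$, and also lowers the voter with ballot $O$. Hence $U-a$ dominates $U-b$, and so it dominates $W$. It also has a higher score than $W$ under every strict scoring rule. In either case we have a contradiction. ∎

### Proof of Theorem 4

Let $r<k$ be the last index with $w_r=1$. Choose a set $V$ of $k-1$ candidates and two candidates $a,b\notin V$, named so that $V+a$ wins a tie against $V+b$. Fix $c\in V$. Let $B$ consist of $a$ and $r-1$ members of $V-c$, and let $A=B+c$. The manipulator has true ballot $A$ and knows $q$ ballots $\{c\}$, so $c$ is always elected.

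*Safety.* Consider a committee containing $c$. Replacing $A$ by $B$ lowers its score by $w_{r+1}<1$ if it contains $A$, and by exactly $1$ otherwise. So the winner either stays the same or becomes a committee containing $A$.

*Profitability.* Let two unseen voters cast $\{v\}$ for each $v\in V-c$, let one cast $\{b\}$, and let the rest cast $\{c\}$. This is possible because $n\ge q+2k-2$.

Compare the score of a committee containing $c$ with that of the set $V+a+b$. Omitting a member of $V-c$ costs at least $2$. When $V$ is kept, omitting $b$ costs $1$, and omitting $a$ costs $w_{r+1}$ under $A$ and $1$ under $B$. These costs add if both are omitted. Thus $V+b$ wins under $A$, and $V+a$ wins under $B$.

For the last claim, suppose more than half of the voters cast $\{c\}$. Exchanging any member of a committee without $c$ for $c$ gains more than $n/2$ and loses less than $n/2$. So the rule has quota $\lfloor n/2\rfloor+1$, and $n\ge4k$ implies the required bound on $n$. ∎

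### Proof of Theorem 5

These rules satisfy JR [7], so they have quota $q=n/k$. Let $q$ voters cast $\{c\}$ and $q$ voters cast $\{c,a\}$. Let $O$ be a set of $k-1$ other candidates. By Lemma 2, it suffices to choose the remaining $(k-2)q$ ballots so that $a$ loses.

For sequential Chamberlin–Courant, use singletons that cover $O$. The rule prefers $c$ to $a$, and once $c$ is elected, $a$ covers no new voter. The outcome is $O+c$.

For the other rules, let all remaining voters cast $O$. Sequential Phragmén buys $c$ at time $1/(2q)$ and cannot buy $a$ before time $3/(2q)$. It has bought all of $O$ by time $(k-1)/((k-2)q)$, which is earlier because $k\ge5$.

Equal Shares buys $c$ and $k-2$ members of $O$, leaving the supporters of $a$ with half the price of a seat. AV gives the last seat to $O$. So does sequential Phragmén, since $1/((k-2)q)<1/(2q)$. ∎

## Appendix B. Proofs for Section 4

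### Proof of Lemma 6

**Step 1: The checksum.** Write $\oplus$ for symmetric difference. We claim that some map $\lambda:2^C\to\{1,\dots,k\}$ has the following property. For every nonempty $D\subseteq C$ and every $1\le j<k$, there is $H\subseteq C$ with
$$\lambda(H)=j\quad\text{and}\quad\lambda(H\oplus D)=j+1.\tag{3}$$

Choose $\lambda$ uniformly at random. For fixed $D$ and $j$ there are $2^{m-1}$ disjoint pairs $\{H,H\oplus D\}$. Each receives the values $j$ and $j+1$, in some order, with probability $2/k^2$. So the probability that the property fails is at most $k\,2^m\exp(-2^m/k^2)$. This is below $1$ for $m>k\ge9$.

Fix such a $\lambda$. For a profile $P$, let $\ell=\lambda(P_1\oplus\dots\oplus P_n)$. If exactly one committee maximizes $n_\ell$, it is the challenger of $P$. It is efficient, since a dominating committee would also maximize $n_\ell$.

**Step 2: Choosing the level and the committees.** Let $n_j^S$ count only ballots in $S$, and let $g(j)=\max_Wn_j^S(W)$. The function $g$ is nonincreasing, with values between $0$ and $f$. Put $M=M(x)$ and $E=\lfloor f/M\rfloor$.

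We find a level $j$ with $k/2\le j<k$, and a set $V$ of size $k-1$ with $X\subseteq V\subseteq C\setminus\{a,b\}$, such that
$$n_j^S(V+a)\ge g(j)-E\quad\text{and}\quad n_{j+1}^S(V+b)\ge g(j+1)-E.\tag{4}$$

If $M=1$, take $j=\lceil k/2\rceil$ and any such $V$. Otherwise the levels $\lceil k/2\rceil+p(x+2)$, for $p=0,\dots,M$, are all at most $k$. Some two consecutive ones, $j$ and $j+x+2$, satisfy $g(j)-g(j+x+2)\le E$. Let the committee $W_0$ attain $g(j+x+2)$.

Extend $X$ to a set $V\subseteq C\setminus\{a,b\}$ of size $k-1$, using members of $W_0$ for as long as possible. Since $|W_0\setminus\{a,b\}|\ge k-2$, we have $|V\setminus W_0|\le\max\{|X|,1\}\le x$. Thus $V+a$ and $V+b$ each omit at most $x+1$ members of $W_0$. A voter with utility at least $j+x+2$ for $W_0$ therefore has utility at least $j+1$ for both. This proves (4).

**Step 3: The unseen ballots.** To *halve* a set, list its members in $K$ first, and deal all its members alternately into two parts.

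Halve $V+a$, and enlarge both parts within $V+a$ to size $j$. Halve $V+b$, and enlarge both parts within $V+b$ to size $j+1$. These four ballots satisfy property 2. Distribute all but two of the unseen voters among them, with at least $E+4$ voters for each. This is possible because (2) gives $4(E+4)+2\le n-1-f$.

Choose $H$ as in (3) for $D=A\oplus B$. We use the last two voters to make the checksum of $S+A+Q$ equal to $H$. This prescribes the symmetric difference $J$ of their ballots. If $|J|\ge2$, halve $J$ into $J_1$ and $J_2$. Otherwise pick $z\notin J$, and put $J_1=J+z$ and $J_2=\{z\}$.

In both cases $J_1\oplus J_2=J$. Each part is nonempty, has at most $\lceil m/2\rceil$ members, and has at most $\lceil|K|/2\rceil$ members in $K$. The two voters cast $C\setminus J_1$ and $C\setminus J_2$, which satisfy property 2.

The selected level is now $j$ under $A$, and $j+1$ under $B$.

**Step 4: Uniqueness.** Under $V+a$, all four constructed ballots reach level $j$. Any other committee omits a member of $V+a$, so one of the two ballots of size $j$ falls below that level. This loses at least $E+4$ voters. By (4), the other committee gains at most $E$ in $S$. It gains at most $3$ from the manipulator and the two checksum voters. Hence $V+a$ uniquely maximizes $n_j$.

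At level $j+1$, the ballots of size $j$ never count. The same argument, applied to the two ballots of size $j+1$, shows that $V+b$ uniquely maximizes $n_{j+1}$. ∎

### Proof of Theorem 7

**Step 1: Forced sets.** Give each candidate $q$ *slots*. A ballot may fill at most one slot, which must belong to a candidate it approves. A list $Z$ *forces* a set $T$ if all slots of $T$ can be filled by ballots of $Z$ that are subsets of $T$.

Let $\Phi(Z)$ be the union of all sets of size at most $s$ that $Z$ forces. Adding ballots cannot shrink $\Phi(Z)$, and ballots with more than $s$ members do not affect it.

The set $\Phi(Z)$ is itself forced. To see this, order the sets in the union, and fill the slots of each candidate as in the first set that contains her. The ballots used for her approve her, so they are not subsets of any earlier set and have not been used before. In particular, $|\Phi(Z)|\le|Z|/q$.

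Call a committee *admissible* for $P$ if it is efficient and contains $\Phi(P)$.

**Step 2: Admissible committees exist.** Write $\Phi=\Phi(P)$. We may assume $\Phi\ne\emptyset$. Let $\tau\le s$ be the largest size of a set in the union defining $\Phi$, and let $\varphi=|\Phi|$. Then $\tau\le\varphi\le n/q<k+1$. By Step 1, the slots of $\Phi$ are filled by $q\varphi$ *assigned* voters. Their ballots lie in $\Phi$ and have size at most $\tau$.

Since $\tau<t^*$, inequality (1) fails for $\tau$. Rearranging gives
$$\tau(n-1-q\varphi)<q(k+1-\varphi)-(\tau-1)\,q\,(\varphi-\tau).\tag{5}$$

Choose a committee $W$ that lexicographically maximizes
$$\Big(\sum_i\min\{u_i(W),\tau\},\ \ \sum_iu_i(W),\ \ |W\cap\Phi|\Big).$$
The first two coordinates equal $\sum_{j\le\tau}n_j(W)$ and $\sum_jn_j(W)$, so $W$ is efficient.

Suppose $a\in\Phi\setminus W$, and let $U=W+a$. The *cost* of $c\in U$ is the number of voters who approve $c$ and have $u_i(U)\le\tau$. It is the loss in the first coordinate when $c$ is deleted from $U$. The cost of $a$ is at least $q$.

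The set $U\setminus\Phi$ has at least $k+1-\varphi\ge1$ members. Assigned voters contribute nothing to their costs, and every other voter contributes at most $\tau$ in total.

*Case 1: some voter has $u_i(U)>\tau$.* This voter is unassigned and contributes nothing. By (5), the total cost of $U\setminus\Phi$ is below $q(k+1-\varphi)$. So some $b\in U\setminus\Phi$ costs less than $q$. Then $U-b$ beats $W$ in the first coordinate, a contradiction.

*Case 2: every voter has $u_i(U)\le\tau$.* By (5), the total cost of $U\setminus\Phi$ is at most
$$\tau(n-q\varphi)<q(k+1-\varphi)+\tau-(\tau-1)q(\varphi-\tau)\le(q+1)(k+1-\varphi).$$
For $\tau=1$, the last inequality follows from $\varphi\le k$. For $\tau\ge2$, it follows from $\tau-(\varphi-\tau)\le k+1-\varphi$, which holds because $2s<k$.

So some $b\in U\setminus\Phi$ costs at most $q$. In this case the first two coordinates coincide on subsets of $U$. Hence $U-b$ is at least as good as $W$ in both, and better in the third. This is again a contradiction.

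Thus $W$ is admissible.

**Step 3: The rule.** Return the challenger if it exists and is admissible. Otherwise return the first admissible committee in a fixed order. This rule is anonymous and efficient. It has quota $q$, because $q$ ballots $\{c\}$ force $\{c\}$.

Fix a list $S$ of $f$ known ballots, a true ballot $A$, and a report $B\ne A$. Put $\Phi_A=\Phi(S+A)$ and $\Phi_B=\Phi(S+B)$. These sets are elected under the respective reports in every completion. Since $f+2\le(s+1)q$, each has size at most $s$. Their union lies in $\Phi(S+A+B)$, so it has size at most $s+1$.

**Step 4: Two kinds of unprofitable lies.** *Suppose $A\subseteq\Phi_B$.* We show that $A\subseteq\Phi_A$, so that the truth always gives the highest possible utility.

Fill the slots of $\Phi_B$ as in Step 1. If the manipulator's ballot is unused, we are done. Otherwise remove it, leaving an empty slot of some candidate $z$. Let $Y\subseteq\Phi_B$ be the smallest set that contains $z$ and has the following property: if a ballot in a slot of $c$ approves a member of $Y$, then $c\in Y$.

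If $Y$ meets $A$, shift ballots along a shortest chain witnessing this. The empty slot moves to a member of $A$, where the ballot $A$ fills it. Hence $S+A$ forces $\Phi_B$.

If $Y$ misses $A$, note that the ballots in the slots of $\Phi_B\setminus Y$ approve nothing in $Y$. Hence $S$ forces $\Phi_B\setminus Y$, which contains $A$. In both cases $A\subseteq\Phi_A$.

*Suppose $C\setminus A\subseteq\Phi_A$.* Then $|A|\ge m-s>s$, so $\Phi_A=\Phi(S)\subseteq\Phi_B$. The lie always elects all of $C\setminus A$, which gives the lowest possible utility.

**Step 5: Every other lie is unsafe.** We can now choose $a\in A\setminus\Phi_B$ and $b\notin A\cup\Phi_A$. Apply Lemma 6 with $X=(\Phi_A\cup\Phi_B)\setminus\{a,b\}$ and $K=\emptyset$. The ballots of $Q$ have more than $s$ members, so
$$\Phi(S+A+Q)=\Phi_A\subseteq V+a,\qquad\Phi(S+B+Q)=\Phi_B\subseteq V+b.$$
Both challengers are admissible. In this completion the truth yields $V+a$, and the lie yields $V+b$, which has one approved member fewer. ∎

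### Proof of Theorem 8

For part 1, Theorem 3 gives the upper bound. For the lower bound, apply Theorem 7 with $s=t^*-1$ and $f=t^*q-2$. Observation 1 gives $s(s+1)\le k$, and hence $2s<k$. It remains to check (2).

If $5t^*q+9\le n$, then (2) follows from $M\ge1$. If $n\ge k\ge256$, then $M(s+1)\ge\lfloor k/(2\sqrt k+6)\rfloor\ge6$, and Observation 1 gives $f<n/2+n/31$. The left side of (2) is then less than $0.89n+19\le n$.

For part 2, take $s=\lfloor2\sqrt{k+1}\rfloor$ and $f=\lfloor(1-16/\sqrt k)(n-19)\rfloor$. Then $2s<k$. Observation 1 gives $(s+1)q\ge n$, so $f\le(s+1)q-2$. Moreover,
$$M(s+1)\ge\frac{k}{4\sqrt{k+1}+6}-1\ge\frac{\sqrt k}{4}-3.$$
Thus $(1+4/M(s+1))^{-1}\ge1-16/\sqrt k$, which gives (2). ∎

### Proof of Corollary 9

For $t\le d$ we have $q\psi(t)\ge(dn/k)(k+1)/d>n$. Hence $t^*>d$.

In part 1, $q\psi(d+1)/(n-1)$ tends to $d/(d+1)<1$, so $t^*=d+1$.

In part 2, $q\sim dn/k$. For fixed $\varepsilon>0$ and $t=\lceil(1+\varepsilon)d\rceil$, the ratio $q\psi(t)/(n-1)$ tends to $1/(1+\varepsilon)$. So $t^*\sim d$.

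In part 3, $q\sqrt k/n\to\rho$. If $\rho>1/2$, Observation 1 shows that eventually $t^*=\infty$. Let $\rho<1/2$. Uniformly for $z=t/\sqrt k$ in compact subsets of $(0,\infty)$,
$$\frac{q\psi(t)}{n-1}=\rho\Big(z+\frac1z\Big)+o(1).$$
Since $t^*>d$, it follows that $t^*/\sqrt k$ tends to the smaller root $z$ of $\rho(z+1/z)=1$. Therefore $t^*q/n\to\rho z=(1-\sqrt{1-4\rho^2})/2$.

In each part, Theorem 8 finishes the proof. ∎

## Appendix C. Proofs for Section 5

### Proof of Theorem 10

The assumption $x\le k-1$ implies $k\ge9$ and $m>2s+8$. Put $y=\lfloor sn/q\rfloor\le k$. We use slots as in Appendix B.

**Step 1: Protected candidates.** A list *supports* a set if its ballots can fill all slots of that set. Here the ballots need not be subsets of the set. A *base* of a list is an inclusion-maximal set that it supports, possibly the empty set.

Fix a set $K_0$ of $2s+8$ candidates. A ballot is *broad* if it contains at least $s+3$ of them. Let $Z^\circ$ be the list $Z$ without its broad ballots.

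For a list $Z$ of at most $f+1$ ballots, let $\mathcal G(Z)$ consist of all bases of all lists $L\supseteq Z^\circ$ with $|L|\le f+1+yq$. Let $\sigma(Z)$ be the intersection of these bases. Since $f+1<(s+1)q$, we have the following facts.

- Every member of $\mathcal G(Z)$ has size at most $s+y$.
- A base of $Z^\circ$ belongs to $\mathcal G(Z)$ and has size at most $s$. Thus $|\sigma(Z)|\le s$.
- If $Z_1^\circ\subseteq Z_2^\circ$, then $\mathcal G(Z_2)\subseteq\mathcal G(Z_1)$, and so $\sigma(Z_1)\subseteq\sigma(Z_2)$.

Call a committee *admissible* for $P$ if it is efficient, satisfies JR at quota $q$, and contains $\sigma(Z)$ for every sublist $Z$ of $P$ with $|Z|\le f+1$.

**Step 2: The PAV committee is admissible.** Let $W$ be this committee. It is efficient. Fix $a\notin W$, and for $Y\subseteq W$ define
$$\Delta(Y)=\sum_{i:\,a\in P_i}\frac1{u_i(Y)+1}.$$
The losses in PAV score from deleting single members of $W+a$ sum to at most $n$, and deleting $a$ loses the least. Hence $\Delta(W)\le n/(k+1)<q$. As $a$ was arbitrary, $W$ satisfies JR at quota $q$.

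Deleting a uniformly random member of $Y$ multiplies each term of $\Delta(Y)$ by at most $1+1/|Y|$ in expectation. So some deletion does not increase $(|Y|+1)\Delta(Y)$. Starting from $W$ and repeating, we obtain a set $Y$ of size $y$ with
$$\Delta(Y)\le\frac n{y+1}<\frac qs.\tag{6}$$

Let $Z$ be a sublist of $P$ with $|Z|\le f+1$. Fill as many slots of $Y$ as possible from $Z^\circ$, say $\nu$ of them. For each of the $yq-\nu$ empty slots, add to $Z^\circ$ a singleton ballot for its candidate. The resulting list $L$ supports $Y$ and has at most $f+1+yq$ ballots.

Suppose $L$ supports $Y+a$, and fix a way of filling the slots. Those of $a$ use $q$ ballots of $Z^\circ$. Those of $Y$ use at least $\nu$ ballots of $Z^\circ$, which therefore form a maximum matching between $Z^\circ$ and the slots of $Y$.

The ballots used for $a$ lie outside this matching. By maximality, any member of $Y$ that one of them approves has all its $q$ slots filled from $Z^\circ$. There are at most $s-1$ such members, because $f+1-q<sq$. So $q$ supporters of $a$ have $u_i(Y)\le s-1$, contradicting (6).

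Thus a base of $L$ that extends $Y$ omits $a$, and $a\notin\sigma(Z)$. This proves $\sigma(Z)\subseteq W$.

**Step 3: The rule.** Return the challenger if it exists and is admissible, and the PAV committee otherwise. This rule is anonymous and efficient, and it satisfies JR at quota $q$.

Fix $f$ known ballots $S$, a true ballot $A$, and a report $B\ne A$. The sets $\sigma(S+A)$ and $\sigma(S+B)$ are elected under the respective reports in every completion.

**Step 4: Two kinds of unprofitable lies.** *Suppose $A\subseteq\sigma(S+B)$.* Then $|A|\le s$, so $A$ is not broad. Let $G\in\mathcal G(S+A)$. It is a base of a list $L+A$ of permitted length with $L\supseteq S^\circ$. Every base of $L+B$ belongs to $\mathcal G(S+B)$, and hence contains $A$.

The list $L$ supports $G\setminus A$. Extending this set to a base of $L+B$ shows that $L+B$ supports $G\cup A$. So $L$ can fill all but at most one slot of $G\cup A$.

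Start with a matching from $L$ that fills the slots of $G\setminus A$, and enlarge it along augmenting paths to a maximum matching into the slots of $G\cup A$. No filled slot is ever emptied. At most one slot remains empty, and it belongs to a member of $A$, so the ballot $A$ can fill it.

Thus $L+A$ supports $G\cup A$, and maximality gives $A\subseteq G$. Hence $A\subseteq\sigma(S+A)$, and the lie is unprofitable.

*Suppose $C\setminus A\subseteq\sigma(S+A)$.* Then $A$ omits at most $s$ candidates, so it is broad. Hence $\sigma(S+A)\subseteq\sigma(S+B)$. The lie always elects all of $C\setminus A$ and is again unprofitable.

**Step 5: Every other lie is unsafe.** There are now sets $G_A\in\mathcal G(S+A)$ and $G_B\in\mathcal G(S+B)$ with $C\setminus A\not\subseteq G_A$ and $A\not\subseteq G_B$. One of $A$ and $C\setminus A$ has more than $s$ members, so we may take one of $G_A,G_B$ to have size at most $s$.

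Choose $a\in A\setminus G_B$ and $b\notin A\cup G_A$. Put
$$X=(G_A\cup G_B\cup K_0)\setminus\{a,b\},\qquad K=K_0\setminus\{a,b\}.$$
Then $|X|\le s+(s+y)+(2s+8)=x$, and Lemma 6 applies. All ballots of $Q$ are broad, because $|K|\ge2s+6$.

We check that the challenger $V+a$ is admissible for $S+A+Q$. Every sublist $Z$ of at most $f+1$ ballots has $Z^\circ\subseteq(S+A)^\circ$, so
$$\sigma(Z)\subseteq\sigma(S+A)\subseteq G_A\subseteq V+a.$$
Suppose $q$ voters with utility zero approve a common candidate $c$. Their ballots are not broad, since $V\supseteq K$. They therefore belong to the list of which $G_A$ is a base. They approve no member of $G_A$, so this list supports $G_A+c$, contradicting maximality. Hence JR holds at quota $q$.

The same argument with $G_B$ shows that $V+b$ is admissible for $S+B+Q$. The lie changes the outcome from $V+a$ to $V+b$, so it is unsafe. ∎

### Proof of Corollary 11

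Suppose $d\to\infty$ and $d=o(\sqrt k)$. Fix $0<\varepsilon<1$, and take $s=\lfloor(1-\varepsilon)d\rfloor$ and $f=(s+1)q-2$. Eventually $x\le(1-\varepsilon)k+4d+8\le k-1$. Also $f=o(n)$, so (2) holds. Theorem 10 gives degree at least $(1-\varepsilon)d^2n/k-1$, and Corollary 9 gives the matching upper bound.

Suppose $d/\sqrt k\to\infty$. Take $s=\lfloor n/q\rfloor\le k/d$, so that $(s+1)q-2\ge n-1$. Then $x\le k^2/d^2+4k/d+8=o(k)$, and hence $M(x)\to\infty$. Thus (2) holds for some $f=(1-o(1))n$, and Theorem 10 applies. ∎
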